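# A First-Order Optimality Condition Independent of the Sample Size for the Kernel SVM with 0-1 Soft Margin Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Huang, Shao, Chen and Li proved that a global minimizer of the kernel support vector machine with 0-1 loss ($L_{0/1}$-KSVM) is proximal stationary if the kernel matrix is invertible and the proximal parameter $\gamma$ is below its smallest eigenvalue. Two close samples are enough to make this range arbitrarily short. We prove a condition that involves neither the smallest eigenvalue nor the number of samples. For the Gaussian kernel on $\mathbb R^n$, with arbitrary data, labels, bandwidth and penalty $C$, every globally optimal classifier is proximal stationary for
$$0<\gamma<\frac{c_n}{C\lambda_{\max}^2\log^n(e+C\lambda_{\max})},$$
where $\lambda_{\max}$ is the largest eigenvalue of the kernel matrix. Invertibility is not needed, and the range is optimal up to the logarithmic factor. The result follows from a localization theorem that is stated for all positive semidefinite kernels, and it extends to Laplacian, Matérn and polynomially decaying radial kernels. We also give a finite algorithm that turns any starting point into a point that is stationary in the range of the localization theorem, without increasing the objective.

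## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] balances the width of a margin against the training error. For samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in\mathbb N_m:=\{1,\dots,m\}$, and a kernel $k$ with reproducing kernel Hilbert space $H_k$, the most direct form of this balance is
$$\min_{f\in H_k}\ \frac12\|f\|^2+C\sum_{i=1}^m\ell_{0/1}(1-y_if(\mathbf x_i)),$$
where $C>0$, and $\ell_{0/1}(u)$ equals $1$ for $u>0$ and $0$ otherwise. Minimizing the number of violated linear inequalities is NP-hard [2], so most work replaces $\ell_{0/1}$ by a surrogate such as the hinge loss [1] or the ramp loss [3].

Wang et al. [4] treated the linear 0-1 model directly, through proximal stationary (P-stationary) points. Liu et al. [5] extended this approach to kernels. Their main theorem says that P-stationary points are local minimizers, and that global minimizers are P-stationary for $0<\gamma<\lambda_{\min}$ when the kernel matrix is invertible. The size of $\gamma$ matters for two reasons. A larger $\gamma$ gives a stronger necessary condition. Also, $1/\gamma$ is the penalty parameter of their alternating direction method of multipliers (ADMM).

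Several later papers developed this theory. For the kernel model with an offset, Lin, Yao and Liu [6] showed that each local minimizer is P-stationary for some $\gamma$, which is read off from the minimizer itself. Zhu and Shi [7] treated multiple kernels, again with a range given by smallest eigenvalues. For linear models, Zhang, Xiu and Qi proved quadratic growth at P-stationary points [8] and described local minimizers through hard-margin subproblems [9]. To our knowledge, the published a priori ranges for kernel models all rest on $\lambda_{\min}$.

In this paper we show that the range is controlled by the number of samples near each sample, however badly conditioned the kernel matrix is. The main contributions are as follows.

(i) We introduce a *local size* $N$ of a kernel matrix and prove the necessary condition for $0<\gamma<1/(72CN^2)$, without invertibility. We also give an explicit neighborhood in the sufficient condition.

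(ii) For Gaussian and other decaying radial kernels in a fixed dimension, we obtain a range that depends on the data only through $\lambda_{\max}$. It is optimal up to logarithms for the Gaussian and Laplacian kernels. No range of this kind exists for arbitrary kernels.

(iii) We give an algorithm that reaches a P-stationary point with the range in (i) after at most $10m$ changes of its working set.

Section 2 collects preliminaries. Section 3 presents the optimality condition and the algorithm, and Section 4 contains comparisons and sharpness results. All proofs are in the Appendix.

## 2. Preliminary knowledge

Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $K$ | positive semidefinite kernel matrix, with $K_{ii}\le1$ |
| $\widetilde K$ | $\mathrm{Diag}(\mathbf y)K\,\mathrm{Diag}(\mathbf y)$ |
| $\lambda_{\min},\lambda_{\max}$ | extreme eigenvalues of $K$, equivalently of $\widetilde K$ |
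| $\mathbf e$ | the all-ones vector |
| $G\circ P$ | entrywise product |
| $\Vert\mathbf u_+\Vert_0$ | number of positive entries of $\mathbf u$ |

### 2.1. $L_{0/1}$-KSVM

The model of [5] is
$$\min_{\alpha,\mathbf u\in\mathbb R^m}\ F(\alpha;\mathbf u):=\frac12\alpha^\top\widetilde K\alpha+C\|\mathbf u_+\|_0\quad\text{s.t.}\quad\mathbf u-\widetilde K\alpha=\mathbf e.\tag{1}$$
In [5] a constant coordinate is appended to each input. This has no effect on radial kernels.

**Definition 1** [5]. A feasible point $(\alpha;\mathbf u)$ is *P-stationary with $\gamma>0$* if $\mathrm{Prox}(\mathbf u-\gamma\alpha)=\mathbf u$. Here $\mathrm{Prox}$ sets the entries lying in $(0,\sqrt{2\gamma C}]$ to zero and keeps the others.

Equivalently, each index $i$ satisfies
$$\Big(u_i=0,\ -\sqrt{2C/\gamma}\le\alpha_i\le0\Big)\quad\text{or}\quad\Big(\alpha_i=0,\ u_i\notin[0,\sqrt{2\gamma C}]\Big).\tag{2}$$

The normalization $K_{ii}\le1$ is no restriction. For $a>0$, replacing $(K,C,\gamma,\alpha)$ by $(K/a,aC,\gamma/a,a\alpha)$ preserves optimality and (2).

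**Theorem 1** [5]. (i) If $\widetilde K$ is invertible, every global minimizer of (1) is P-stationary for $0<\gamma<\lambda_{\min}$. (ii) Every P-stationary point is a local minimizer.

Adding a null vector of $\widetilde K$ to $\alpha$ changes neither $\mathbf u$, the objective nor the classifier. We call the resulting points *representatives* of $(\alpha;\mathbf u)$. If $\widetilde K$ is invertible, a point is its own only representative.

### 2.2. Hard-margin subproblems and radial kernels

Take vectors $a_j$ in a real Hilbert space with $\langle a_i,a_j\rangle=\widetilde K_{ij}$. For $\mathbf b\in\mathbb R^m$ consider
$$\min_w\ \tfrac12\|w\|^2+C\,\#\{j:\langle a_j,w\rangle<b_j\}.\tag{3}$$
Its minimizers lie in the span of the $a_j$. For $\mathbf b=\mathbf e$ it is therefore problem (1), with $w=-\sum_j\alpha_ja_j$. For $S\subseteq\mathbb N_m$ put
$$V_{\mathbf b}(S)=\min\{\tfrac12\|w\|^2:\langle a_j,w\rangle\ge b_j,\ j\in S\},\qquad\Phi_{\mathbf b}(S)=V_{\mathbf b}(S)+C(m-|S|),$$
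with value $+\infty$ if the constraints are inconsistent.

If $V_{\mathbf b}(S)$ is finite, there is a unique minimizer $w_S$. The constraints are affine, so the KKT conditions give a *multiplier*: a vector $\beta\ge0$, supported on $S$, such that
$$w_S=\sum_j\beta_ja_j,\qquad\langle a_j,w_S\rangle=b_j\ \text{ whenever }\beta_j>0.$$
The values and multipliers depend on the $a_j$ only through $\widetilde K$. Since $w_S$ is the projection of the origin onto a closed convex set,
$$\|w-w_S\|^2\le\|w\|^2-\|w_S\|^2\quad\text{for all }w\text{ feasible for }S.\tag{4}$$

Suppose that $w^*$ solves (3), and let $S=\{j:\langle a_j,w^*\rangle\ge b_j\}$. Every $\Phi_{\mathbf b}(S')$ is at least the optimal value of (3), and $\Phi_{\mathbf b}(S)$ is at most that value. Hence
$$S\text{ minimizes }\Phi_{\mathbf b},\qquad w^*=w_S.\tag{5}$$
See [9, Lemma 3.2] for the corresponding description of local minimizers.

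By a *radial kernel* we mean $k(\mathbf x,\mathbf x')=\varphi(|\mathbf x-\mathbf x'|)$ with
$$\varphi(R)=\int_{(0,\infty)}e^{-\omega R^2/2}\,d\nu(\omega)\tag{6}$$
for a probability measure $\nu$. By Schoenberg's theorem [10], these are the continuous profiles with $\varphi(0)=1$ and $\varphi(\infty)=0$ that are positive definite in every dimension. They include the Gaussian, Laplacian ($\varphi(R)=e^{-aR}$), Matérn and rational quadratic kernels.

## 3. Localized optimality theory for $L_{0/1}$-KSVM

### 3.1. Local size of a kernel matrix

Consider a factorization
$$K=G\circ P,\qquad G_{ij}=e^{-|z_i-z_j|^2/2},\quad z_i\in\mathbb R^d,\qquad P\succeq0,\quad P_{ii}\le1,\tag{7}$$
and numbers $N$ and $\rho$ with
$$N\ge1,\qquad 0<\rho\le\frac1{300\sqrt{\Lambda(\Lambda+d)}},\qquad\Lambda:=\log(e+CN).\tag{8}$$

**Definition 2.** The number $N$ is a *local size* of $(K,C)$ if, for some choice satisfying (7) and (8), the inequality
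$$\sum_{j=1}^me^{-\rho|z_j-z|^2}\le N\tag{9}$$
holds at each $z\in\{z_1,\dots,z_m\}$.

Every kernel matrix has the local size $m$, obtained from $z_i=0$ and $P=K$. If the kernel has a Gaussian factor, the $z_i$ can be taken to be the rescaled inputs. Then (9) is a weighted count of neighbors, which can stay bounded as $m\to\infty$. This covers a Gaussian kernel multiplied by any normalized kernel, and finite convex combinations of Gaussian kernels.

### 3.2. First-order optimality condition

**Theorem 2.** Let $K$ be any kernel matrix, possibly singular, and let $N$ be a local size of $(K,C)$.

(i) Every global minimizer of (1) has a representative $(\alpha^*;\mathbf u^*)$ such that
$$-5.4\,CN\le\alpha_i^*\le0,\qquad\alpha_i^*u_i^*=0,\qquad u_i^*\notin\Big(0,\frac1{6N}\Big)\qquad(i\in\mathbb N_m).\tag{10}$$
This representative is P-stationary for all
$$0<\gamma<\frac1{72\,CN^2}.\tag{11}$$

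(ii) If $(\alpha^*;\mathbf u^*)$ is P-stationary with any $\gamma>0$, then every feasible point with $\|\mathbf u-\mathbf u^*\|_\infty\le\sqrt{\gamma C/2}$ satisfies
$$F(\alpha;\mathbf u)\ge F(\alpha^*;\mathbf u^*)+\tfrac12(\alpha-\alpha^*)^\top\widetilde K(\alpha-\alpha^*).$$

Part (ii) is an elementary version, with an explicit radius, of the quadratic growth property in [8]. The main content is part (i). For radial kernels, the estimates behind it give a purely spectral statement.

**Theorem 3.** Let $k$ be a radial kernel on $\mathbb R^n$ and put $L=\log(e+C\lambda_{\max})$. In each case below, every global minimizer of (1) has a representative that is P-stationary for all $0<\gamma<\Gamma$.

(a) If $k$ is Gaussian, then $\displaystyle\Gamma=\frac{c}{C\lambda_{\max}^2L^{n}}$.

(b) If $\varphi(R)=O(e^{-aR})$ for some $a>0$, as for Laplacian and Matérn kernels, then $\displaystyle\Gamma=\frac{c}{C\lambda_{\max}^2L^{2n}}$.

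(c) If $\varphi(R)=O(R^{-n-\delta})$ for some $\delta>0$, then $\displaystyle\Gamma=\frac{c}{C\lambda_{\max}^2(e+C\lambda_{\max})^{3n/\delta}}$.

The constant $c>0$ depends only on $n$ in (a), and only on $n$ and $\varphi$ in (b) and (c). It is independent of $m$, $C$, the inputs and the labels.

The proofs are in Appendices A.1 and A.2. They use the Bargmann–Fock description of the Gaussian kernel [11, 12]. An interpolation inequality bounds the multipliers near a point by a localized squared norm of the classifier. That norm is then bounded by discarding the constraints in a ball, in the spirit of comparison arguments for free boundary problems [13]. The difficulty is that Gaussian features do not have compact support, so constraints outside the ball still act inside it. We control their effect by applying the interpolation inequality to the reduced problems as well.

### 3.3. A finite algorithm via selection of a working set

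The proof of Theorem 2 compares a set $S$ with only a few other sets. This leads to an algorithm. Fix the points $z_i$ in (7) and write $\Phi=\Phi_{\mathbf e}$.

**Algorithm 1.** The input is any feasible point $(\alpha^0;\mathbf u^0)$.

1. Let $S$ be whichever of $\{j:u_j^0\le0\}$ and $\emptyset$ has the smaller value of $\Phi$.
2. Evaluate $\Phi$ on the sets $S\cup\{i\}$ and $S\setminus\{j:|z_j-z_i|\le|z_l-z_i|\}$, for $i,l\in\mathbb N_m$.
3. If one of them has value below $\Phi(S)-C/10$, replace $S$ by it and go to Step 2.
4. Otherwise take a multiplier $\beta$ of $S$ and return $(-\beta;\ \mathbf e-\widetilde K\beta)$.

**Theorem 4.** Algorithm 1 makes at most $10m$ replacements and solves $O(m^3)$ convex quadratic programs. Its output has objective at most $F(\alpha^0;\mathbf u^0)$. For every local size $N$ associated with the $z_i$, the output satisfies (10), is P-stationary throughout (11), and is a local minimizer.

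The proof is in Appendix A.3.

## 4. Comparisons and sharpness

The three propositions of this section are proved in Appendix A.4.

### 4.1. Comparison with the smallest-eigenvalue condition

**Proposition 1.** For the Gaussian kernel on $\mathbb R^n$ there are $c,\lambda_0>0$, depending only on $n$, such that every data set with $\lambda_{\max}\ge\lambda_0$ satisfies
$$\lambda_{\min}\le\exp(-c\lambda_{\max}^{1/n}).$$

Thus, for fixed $C$ and $n$, Theorem 3(a) replaces a range that is superpolynomially small in $\lambda_{\max}$ by an almost inverse quadratic one.

Suppose instead that each ball with radius equal to the bandwidth contains a bounded number of samples. Then the row sums of $K$, and hence $\lambda_{\max}$, are bounded. Theorem 3 gives one fixed range for all $m$, although $\lambda_{\min}$ may be zero.

For a well-conditioned matrix the range in Theorem 1 can be the longer one, and one may always use the union of the two.

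### 4.2. Sharpness

**Proposition 2.** Let $k$ be Gaussian or Laplacian. For each $C>0$ and each integer $p\ge\max\{3,4/C\}$ there is a data set with $m=2p+1$ and $p\le\lambda_{\max}\le m$ on which a global minimizer can be P-stationary only if
$$\gamma<\frac{288}{Cm^2}\le\frac{288}{C\lambda_{\max}^2}.$$

Since $m$ is a local size, (11) is optimal as a function of $N$ up to an absolute constant. Theorem 3(a) and (b) are optimal up to constants and logarithms.

**Proposition 3.** Let $C=1$. For every odd $m\ge35$ there is a kernel matrix with $\lambda_{\max}\le2$, together with labels, for which a global minimizer can be P-stationary only if $\gamma<16/(m-1)$.

So the structural assumption on the kernel in Theorem 3 cannot be dropped.

## 5. Conclusion

For decaying radial kernels, the first-order optimality condition of $L_{0/1}$-KSVM holds on a range determined by the local density of the data, with no invertibility or separation assumption. For the Gaussian and Laplacian kernels, the worst-case range is of order $1/(C\lambda_{\max}^2)$ up to logarithms. We have not optimized the constants, and we do not know whether the logarithms are necessary. Our results make no claim about convergence of the ADMM of [5] with penalties in the new range.

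## Appendix A. Proofs of all theorems

### A.1. Proof of Theorem 2

#### A.1.1. Three lemmas

Assume (7) and (8), and set
$$s=\frac1{10\Lambda},\qquad t=e^{-2\rho},\qquad\tau=\frac1t-1,\qquad\theta=2(1-s)\tau,\qquad q=\frac{1-s}{1-2s}.$$
Since $\Lambda\ge1$ and $\rho\le1/(300\Lambda)$, condition (8) gives
$$s\le\frac1{10},\qquad\tau\le\theta\le5\rho\le\frac s6,\qquad\frac{d\theta^2}s\le\frac1{360},\qquad1\le q\le1+\frac1{8\Lambda}.\tag{12}$$

Choose $p_j\in\mathbb R^m$ with $\langle p_i,p_j\rangle=y_iy_jP_{ij}$, so that $|p_j|\le1$. We use the features
$$a_j=e^{-|z_j|^2/2}\bigoplus_{l\ge0}\frac{z_j^{\otimes l}}{\sqrt{l!}}\otimes p_j,$$
whose Gram matrix is $\widetilde K$. Let $\Pi_l$ be the projection onto the summands of degree at most $l$. Then
$$\|\Pi_la_j\|^2\le e^{-|z_j|^2}\sum_{r=0}^l\frac{|z_j|^{2r}}{r!}\le2^le^{-|z_j|^2/2}.\tag{13}$$

Define the localized energy
$$E(w)=\sum_{l\ge0}(1-t)t^l\|\Pi_lw\|^2.$$
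The weights sum to one, so $E(w)\le\|w\|^2$. Also, $\sqrt E$ satisfies the triangle inequality. The component of degree $l$ has total weight $t^l$. Hence, for $w=\sum_j\beta_ja_j$,
$$E(w)=\sum_{i,j}\beta_i\beta_j\langle p_i,p_j\rangle\exp\Big(t\,z_i\cdot z_j-\tfrac12|z_i|^2-\tfrac12|z_j|^2\Big).\tag{14}$$

**Lemma A.1 (Interpolation).** Let $\beta\ge0$ and $w=\sum_j\beta_ja_j$. Suppose that $\langle a_j,w\rangle\ge1/3$ whenever $\beta_j>0$. Then
$$A:=\sum_j\beta_j\langle a_j,w\rangle e^{-\theta|z_j|^2}\le1.35\,E(w)^q.$$

**Proof.** We may assume $\beta\ne0$, so that $A>0$. For $\zeta=\xi+\mathrm i\eta\in\mathbb C^d$ put
$$g_j(\zeta)=\pi^{-d/2}\exp\Big(\zeta\cdot z_j-\tfrac12|\zeta|^2-\tfrac12|z_j|^2\Big),\qquad W(\zeta)=\sum_j\beta_jg_j(\zeta)p_j,$$
where the dot product is bilinear. All integrals below are with respect to $d\xi\,d\eta$.

Bargmann's reproducing formula [11] states that
$$\pi^{-d}\int h(\zeta)e^{\bar\zeta\cdot z-|\zeta|^2}=h(z)$$
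for every entire $h$ with $\int|h|^2e^{-|\zeta|^2}<\infty$. It applies to $h(\zeta)=e^{-\theta\zeta\cdot\zeta+\zeta\cdot z_i}$ because $\theta<1/2$. This gives the first identity below. The second follows from the same formula after rescaling $\zeta$ by $\sqrt{1+\tau}$:
$$\int e^{-\theta\zeta\cdot\zeta}g_i\bar g_j=e^{-\theta|z_j|^2}G_{ij},\qquad\int e^{-\tau|\zeta|^2}g_i\bar g_j=(1+\tau)^{-d}e^{t z_i\cdot z_j-|z_i|^2/2-|z_j|^2/2}.$$
Multiplying by $\beta_i\beta_j\langle p_i,p_j\rangle$, summing, and using (14), we get
$$A=\int e^{-\theta\zeta\cdot\zeta}|W|^2\le\int e^{-\theta|\xi|^2+\theta|\eta|^2}|W|^2,\qquad\int e^{-\tau|\zeta|^2}|W|^2=\frac{E(w)}{(1+\tau)^d}.\tag{15}$$

Let $\kappa=\theta/(2s)$, so that $5\theta\le\kappa\le1/12$. Put $B=[(1+\kappa)(1-3\kappa)]^{-d/2}$. Since $|g_j|^2=\pi^{-d}e^{-|\xi-z_j|^2-|\eta|^2}$,
$$\int e^{-\kappa|\xi|^2+3\kappa|\eta|^2}|g_j|^2=Be^{-\kappa|z_j|^2/(1+\kappa)}\le Be^{-2\theta|z_j|^2}.$$
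Minkowski's inequality and the hypothesis on $\beta$ now give
$$\int e^{-\kappa|\xi|^2+3\kappa|\eta|^2}|W|^2\le B\Big(\sum_j\beta_je^{-\theta|z_j|^2}\Big)^2\le B(3A)^2.\tag{16}$$

Because $(1-s)\tau=s\kappa=\theta/2$, we have
$$-\theta|\xi|^2+\theta|\eta|^2=(1-s)\big(-\tau|\zeta|^2\big)+s\big(-\kappa|\xi|^2+3\kappa|\eta|^2\big).$$
Hölder's inequality, (15) and (16) therefore yield
$$A\le D\,E(w)^{1-s}(3A)^{2s},\qquad D:=(1+\tau)^{-d(1-s)}B^s.$$

To bound $D$, use $-\log(1+x)\le-x+x^2/2$ and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. The first-order terms cancel, and (12) gives
$$\log D\le d\Big[(1-s)\Big(-\tau+\frac{\tau^2}2\Big)+\frac s2\Big(2\kappa+\frac{19}2\kappa^2\Big)\Big]=d\Big[\frac{\theta\tau}4+\frac{19\theta^2}{16s}\Big]\le\frac{2d\theta^2}s\le\frac1{180}.$$
So $D\le1.01$. Dividing by $A^{2s}$ and raising to the power $1/(1-2s)\le5/4$, we obtain
$$A\le(1.01\cdot3^{1/5})^{5/4}E(w)^q\le1.35\,E(w)^q.\qquad\Box$$

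Call $S$ *stable at $z\in\mathbb R^d$* for $\mathbf b$ if $V_{\mathbf b}(S)<\infty$ and
$$V_{\mathbf b}(S)-V_{\mathbf b}(S\setminus J)\le1.1\,C|J|$$
for all sets $J=\{j\in S:|z_j-z|\le r\}$ with $r\ge0$.

**Lemma A.2 (Local multiplier bound).** Suppose that $b_j\ge1/3$ for $j\in S$, that $S$ is stable at $z$, and that (9) holds at $z$. Then every multiplier $\beta$ of $S$ satisfies
$$\sum_j\beta_jb_je^{-5\rho|z_j-z|^2}\le5.4\,CN.$$

**Proof.** Translating all the $z_j$ does not change $\widetilde K$, so we take $z=0$. Put $w=w_S$ and $E=E(w)$. We claim that $E\le3CN$.

Suppose not. Define $\mu$ and $R$ by
$$2.2\,CN\mu=0.9E,\qquad\mu=e^{\rho R}.$$
Then $\mu>1.2$ and $R>0$. For $l\ge0$ let $J_l=\{j\in S:|z_j|^2\le R+2l\}$.

If $j\in J_l$, then $t^l\le\mu e^{-\rho|z_j|^2}$. Moreover, $\sum_{l:\,j\in J_l}(1-t)t^l=t^{l_j}$, where $l_j$ is the first $l$ with $j\in J_l$. Summing over $j$ and using (9) gives
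$$|J_l|\le N\mu t^{-l},\qquad\sum_{l\ge0}(1-t)t^l|J_l|\le N\mu.$$

Let $w_l=w_{S\setminus J_l}$, with multiplier $\beta^l$. By (4) and stability, $\|w-w_l\|^2\le2.2\,C|J_l|$. Hence
$$\|w-w_l\|^2\le0.9Et^{-l},\qquad\sum_{l\ge0}(1-t)t^l\|w-w_l\|^2\le0.9E.\tag{17}$$
The first bound implies $E(w_l)\le(\sqrt E+\|w-w_l\|)^2\le4Et^{-l}$. Lemma A.1, applied to $\beta^l$, then gives
$$\sum_j\beta_j^le^{-\theta|z_j|^2}\le4.05\,(4Et^{-l})^q.$$

On the support of $\beta^l$ we have $|z_j|^2>R+2l$. Also $1/4-\theta\ge1/5$. So (13) yields
$$\|\Pi_lw_l\|\le2^{l/2}\sum_j\beta_j^le^{-|z_j|^2/4}\le4.05\,(4E)^qe^{-R/5}\big(\sqrt2\,e^{-2/5+2\rho q}\big)^l\le20E^qe^{-R/5}.$$
The last step uses $q\le9/8$ and $\rho\le1/300$, which make the base of the $l$th power smaller than one.

Now write $\Pi_lw=\Pi_l(w-w_l)+\Pi_lw_l$. Minkowski's inequality and the second bound in (17) give
$$\sqrt E\le\sqrt{0.9E}+20E^qe^{-R/5}.$$
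Since $1-\sqrt{0.9}>1/20$ and $E\le2.5\,CN\mu$, it follows that
$$\mu^{60\Lambda}\le\mu^{1/(5\rho)}=e^{R/5}\le400E^{q-1/2}\le400(1+E)\le1000\,\mu e^\Lambda.$$
But $\mu^{60\Lambda-1}\ge1.2^{59\Lambda}>e^{10\Lambda}>1000e^\Lambda$. This contradiction proves the claim.

Finally, $\theta\le5\rho$. By Lemma A.1 and (12), the sum in the statement is at most
$$1.35\,(3CN)^q\le4.05\,CN(3e^\Lambda)^{1/(8\Lambda)}\le4.05\,(3e)^{1/8}CN\le5.4\,CN.\qquad\Box$$

**Lemma A.3 (Margin gap).** Let $b_j\ge1/2$ for all $j$, and let $i\notin S$. Suppose that $S$ is stable at $z_i$, that (9) holds at $z_i$, and that $V_{\mathbf b}(S\cup\{i\})\ge V_{\mathbf b}(S)+0.9C$. Then
$$b_i-\langle a_i,w_S\rangle\ge\frac{b_i}{6N}.$$

**Proof.** Put $h_0=\langle a_i,w_S\rangle$. The last hypothesis implies $h_0<b_i$. If $h_0\le5b_i/6$, the conclusion follows from $N\ge1$. So assume $h_0>5b_i/6>1/3$.

Let $v(h)$ be the value of the subproblem for $S\cup\{i\}$ with $b_i$ replaced by $h$. For $h\le h_0$ it equals $V_{\mathbf b}(S)$. For $h>h_0$ it is finite, because $(h/h_0)w_S$ is feasible. Thus $v$ is a finite convex function on $\mathbb R$, and so it is continuous. Choose $h\in(h_0,b_i]$ with $v(h)=V_{\mathbf b}(S)+0.9C$. Let $\mathbf b'$, $w'$ and $\beta'$ be the corresponding right-hand side, minimizer and multiplier.

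A ball centered at $z_i$ meets $S\cup\{i\}$ in a set $J\cup\{i\}$ with $J\subseteq S$, and
$$v(h)-V_{\mathbf b}(S\setminus J)\le0.9C+1.1\,C|J|\le1.1\,C|J\cup\{i\}|.$$
So $S\cup\{i\}$ is stable at $z_i$ for $\mathbf b'$. Lemma A.2 gives $\beta_i'h\le5.4\,CN$. Consequently,
$$\begin{aligned}0.9C=\tfrac12\|w'\|^2-\tfrac12\|w_S\|^2&\le\langle w',w'-w_S\rangle=\sum_j\beta_j'\big(b_j'-\langle a_j,w_S\rangle\big)\\&\le\beta_i'(h-h_0)\le5.4\,CN\Big(1-\frac{h_0}{b_i}\Big).\end{aligned}$$
This is the assertion. $\Box$

#### A.1.2. Proof of Theorem 2(i)

Let $S$ be the set of indices with $u_j^*\le0$. By (5), $S$ minimizes $\Phi_{\mathbf e}$ and the optimal classifier is $w_S$. So $S$ is stable at every center, and $V_{\mathbf e}(S\cup\{i\})\ge V_{\mathbf e}(S)+C$ for $i\notin S$.

Take a multiplier $\beta$ of $S$, and use the representative $\alpha^*=-\beta$. Lemma A.2 at $z_i$ gives $\beta_i\le5.4\,CN$. Complementarity gives $\alpha_i^*u_i^*=0$. Lemma A.3 gives $u_i^*\ge1/(6N)$ for $i\notin S$. This proves (10).

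For $\gamma$ as in (11), we have $\sqrt{2\gamma C}<1/(6N)$ and $\sqrt{2C/\gamma}>12CN$. Hence (10) implies (2). $\Box$

#### A.1.3. Proof of Theorem 2(ii)

Since $\widetilde K(\alpha-\alpha^*)=\mathbf u-\mathbf u^*$, the left side minus the right side of the asserted inequality equals
$$\sum_i\Big[\alpha_i^*(u_i-u_i^*)+C\big(\ell_{0/1}(u_i)-\ell_{0/1}(u_i^*)\big)\Big].$$
We use (2) to show that each term is nonnegative.

If $u_i^*\ne0$, then $\alpha_i^*=0$. If in addition $u_i^*>0$, then $u_i^*>\sqrt{2\gamma C}$, and so $u_i>0$. Thus the loss does not decrease.

If $u_i^*=0$ and $u_i\le0$, the term is $\alpha_i^*u_i\ge0$. If $u_i^*=0$ and $u_i>0$, it is at least $C-\sqrt{2C/\gamma}\sqrt{\gamma C/2}=0$. $\Box$

### A.2. Proof of Theorem 3

Write $\lambda=\lambda_{\max}\ge1$. Constants depend only on $n$ and $\varphi$, and $c$ may change from line to line. In case (a) we first rescale the inputs so that $\varphi(R)=e^{-R^2/2}$.

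If a unit cube contains $M$ samples, testing $K$ on their indicator vector gives $M\varphi(\sqrt n)\le\lambda$. Summing over a lattice of unit cubes, we find $c_1\ge1$ such that
$$\sum_je^{-r|\mathbf x_j-\mathbf x|^2/10}\le N_r:=c_1\lambda r^{-n/2}\qquad(\mathbf x\in\mathbb R^n,\ 0<r\le1).\tag{18}$$
Put
$$\Lambda_r=\log(e+CN_r)\le c\big(L+\log(1/r)\big),\qquad\rho_r=\frac1{300\sqrt{n+1}\,\Lambda_r}.$$
The pair $(N_r,\rho_r)$ satisfies (8) with $d=n$.

**Case (a).** Take $z_j=\mathbf x_j$ and $P=\mathbf e\mathbf e^\top$. For $r=\epsilon/L$ with $0<\epsilon\le1$, we have $r\Lambda_r\le c\epsilon\log(e/\epsilon)$. A sufficiently small constant $\epsilon$ therefore ensures $r/10\le\rho_r$. By (18), $N_r=c\lambda L^{n/2}$ is a local size, and Theorem 2 applies.

**Cases (b) and (c).** Here the kernel need not have a Gaussian factor. We freeze its long-range part and show, by induction on the scale, that this part changes the margins by at most $1/2$.

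*Step 1: splitting the kernel.* Let $S$ and $\beta$ be as in A.1.2, and define
$$H(r)=\sup_{\mathbf x\in\mathbb R^n}r^{n/2}\sum_j\beta_je^{-r|\mathbf x_j-\mathbf x|^2/2}\qquad(r>0).$$
Then $H(r)\to0$ as $r\to0$, and
$$H(r)\le H(r')\le(r'/r)^{n/2}H(r)\qquad(r<r').\tag{19}$$
The first inequality holds because the Gaussian density of variance $1/r$ is the convolution of the one of variance $1/r'$ with a probability density. The second holds term by term.

For $0<r\le1$ let $\omega_r=r/(10\rho_r)=30\sqrt{n+1}\,r\Lambda_r>r$. Split the integral (6) into $[\omega_r,\infty)$ and $(0,\omega_r)$, and write $K=K_1+K_2$ accordingly. Both parts are positive semidefinite. The first has the form (7), with
$$z_j=\sqrt{\omega_r}\,\mathbf x_j,\qquad P_{ij}=\int_{[\omega_r,\infty)}e^{-(\omega-\omega_r)|\mathbf x_i-\mathbf x_j|^2/2}\,d\nu(\omega).$$

Use features $(a_j^1,a_j^2)$ in a direct sum, where the two components have Gram matrices $\widetilde K_1$ and $\widetilde K_2$. The point $(w^1,w^2)=\sum_j\beta_j(a_j^1,a_j^2)$ minimizes (3), with right-hand side $\mathbf e$, over the whole direct sum. Holding $w^2$ fixed, we see that $w^1$ minimizes (3) for the features $a_j^1$ and
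$$\mathbf b=\mathbf e-\widetilde K_2\beta.$$
This reduced problem has the same residuals $u_j^*=b_j-\langle a_j^1,w^1\rangle$ and the same set $S$, and $\beta$ is again a multiplier.

Define
$$T(\omega)=\int_{(0,\omega)}v^{-n/2}\,d\nu(v),\qquad\psi(r)=(\omega_r/r)^{n/2}T(\omega_r).$$
By (19),
$$|1-b_j|\le\int_{(0,\omega_r)}\omega^{-n/2}H(\omega)\,d\nu(\omega)\le H(r)\psi(r).\tag{20}$$

*Step 2: induction on the scale.* Put $H_0=11c_1C\lambda$. Suppose that $r_*\in(0,1]$ satisfies
$$2^{n/2}H_0\psi(r)\le\tfrac12\qquad(0<r\le r_*).\tag{21}$$
Let $r\le r_*$, and assume $H(r/2)\le H_0$. By (19)–(21), the splitting at scale $r$ has $b_j\ge1/2$ for all $j$. By (5), $S$ is stable at every center in the reduced problem. By (18), condition (9) holds at every center with $(N_r,\rho_r)$. Since $5\rho_r\omega_r=r/2$, Lemma A.2 gives
$$H(r)\le10.8\,CN_rr^{n/2}\le H_0.$$

We have $H(2^{-l}r_*)\le H_0$ for all large $l$, so repeated doubling reaches $r=r_*$. At that scale, Lemmas A.2 and A.3 give
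$$\beta_i\le10.8\,CN_{r_*},\qquad u_i^*\notin\Big(0,\frac1{12N_{r_*}}\Big).$$
By (2), the point $(-\beta;\mathbf u^*)$ is P-stationary for $0<\gamma<1/(288\,CN_{r_*}^2)$.

*Step 3: choosing $r_*$.* From (6), and from a dyadic decomposition of $(0,\omega)$,
$$\nu((0,\omega])\le e^{\omega R^2/2}\varphi(R),\qquad T(\omega)\le\sum_{l\ge0}(2^{-l-1}\omega)^{-n/2}\,\nu((0,2^{-l}\omega]).$$

In case (b), the choice $R=a/\omega$ gives $\nu((0,\omega])\le ce^{-a^2/(2\omega)}$, and hence $T(\omega)\le ce^{-a^2/(4\omega)}$. For $r=\epsilon/L^2$ with $0<\epsilon\le1$, we have $\Lambda_r\le cL\log(e/\epsilon)$. Therefore
$$C\lambda\,\psi(r)\le ce^L\big(L\log(e/\epsilon)\big)^{n/2}\exp\Big(-\frac L{c\,\epsilon\log(e/\epsilon)}\Big).$$
This tends to zero as $\epsilon\to0$, uniformly in $L\ge1$. So (21) holds with $r_*=\epsilon_0/L^2$ for a constant $\epsilon_0>0$, and $N_{r_*}=c\lambda L^n$.

In case (c), the choice $R=\omega^{-1/2}$ gives $\nu((0,\omega])\le c\omega^{(n+\delta)/2}$, and hence $T(\omega)\le c\omega^{\delta/2}$. For $r=\epsilon e^{-3L/\delta}$ we again have $\Lambda_r\le cL\log(e/\epsilon)$, so
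$$C\lambda\,\psi(r)\le ce^{-L/2}\big(L\log(e/\epsilon)\big)^{(n+\delta)/2}\epsilon^{\delta/2}.$$
This also tends to zero uniformly in $L\ge1$. So (21) holds with $r_*=\epsilon_0e^{-3L/\delta}$, and $N_{r_*}=c\lambda(e+C\lambda)^{3n/(2\delta)}$.

Inserting these values of $N_{r_*}$ into Step 2 completes the proof. $\Box$

### A.3. Proof of Theorem 4

Initially $\Phi(S)\le\min\{Cm,F(\alpha^0;\mathbf u^0)\}$, and $\Phi$ is nonnegative. So there are at most $10m$ replacements. Each execution of Step 2 needs at most $m+m^2$ quadratic programs. The objective at the output is at most the final value of $\Phi(S)$.

At termination, every nonempty set $J=\{j\in S:|z_j-z_i|\le r\}$ satisfies
$$V_{\mathbf e}(S)-V_{\mathbf e}(S\setminus J)\le C|J|+C/10\le1.1\,C|J|.$$
Thus $S$ is stable at each $z_i$. Also $V_{\mathbf e}(S\cup\{i\})\ge V_{\mathbf e}(S)+0.9C$ for $i\notin S$. Lemmas A.2 and A.3 give (10), and P-stationarity throughout (11) follows as in A.1.2. Local optimality follows from Theorem 2(ii). $\Box$

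### A.4. Proofs of Propositions 1–3

**Proof of Proposition 1.** Rescale to unit bandwidth. Let $M$ be the largest number of samples in a unit ball, and center such a ball at the origin. Bounding the row sums of $K$ gives $\lambda_{\max}\le c'M$, with $c'$ depending only on $n$. So we may assume that $M$ is large.

Let $l$ be the largest integer with $\binom{n+l}n<M$. Then $M\le(l+2)^n$. Use the features of A.1.1 with $z_j=\mathbf x_j$ and $P=\mathbf e\mathbf e^\top$. The vectors $\Pi_la_j$ lie in a space of symmetric tensors of dimension $\binom{n+l}n$. So some unit vector $v$, supported on the $M$ samples, satisfies $\Pi_l\sum_jv_ja_j=0$.

For these samples, $\|(I-\Pi_l)a_j\|^2\le1/(l+1)!$. By the Cauchy–Schwarz inequality, for large $M$,
$$\lambda_{\min}\le\Big\|\sum_jv_ja_j\Big\|^2\le\frac{(l+2)^n}{(l+1)!}\le e^{-(l+2)}\le e^{-M^{1/n}}.\qquad\Box$$

**Proof of Proposition 2.** Put $\Delta=1-\varphi$, and choose $0<r'<r$ with
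$$\Delta(r)=\frac2{Cp}\le\frac12,\qquad\Delta(r')=\frac2{C(p+4)}.$$
On a line, place $p$ negative samples at $0$, $p$ positive samples at $r$, and one positive sample at $r'$. Then $p\le\lambda_{\max}\le m$.

If $f(0)\le-1$ and $f(x)\ge1$, the Cauchy–Schwarz inequality gives $\frac12\|f\|^2\ge1/\Delta(x)$. For $x=r$, equality holds only for
$$f_0=\frac{k(r,\cdot)-k(0,\cdot)}{\Delta(r)}.$$
Its half squared norm is $Cp/2<1/\Delta(r')$. So $f_0$ violates the margin at $r'$, and its objective is $Cp/2+C$.

A classifier that violates the margin at $0$ or at $r$ costs at least $Cp>Cp/2+C$. One that violates no margin costs at least $1/\Delta(r')=Cp/2+2C$. Hence $f_0$ is the unique optimal classifier.

Both kernels satisfy $\varphi(r)\le\varphi(r')\varphi(r-r')$. Thus
$$\Delta(r)-\Delta(r')\ge\varphi(r')\Delta(r-r')\ge\tfrac12\Delta(r-r').$$
The residual at $r'$ therefore satisfies
$$0<u=\frac{\Delta(r)-\Delta(r')+\Delta(r-r')}{\Delta(r)}\le\frac{12}{p+4}<\frac{24}m.$$
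Condition (2) requires $2\gamma C<u^2$, which gives the bound. $\Box$

**Proof of Proposition 3.** Write $m=2p+1$ and $u=4/\sqrt p<1$. Take all labels positive. Let $K$ be the Gram matrix of the standard basis of $\mathbb R^{2p}$ together with the vector $v$ defined by
$$v_j=\frac{(-1)^j}{2\sqrt p}+\frac{1-u}{2p}.$$
Then $|v|\le1$, $\|v\|_\infty\le1/\sqrt p$, $\langle v,\mathbf e\rangle=1-u$, and $\lambda_{\max}=1+|v|^2\le2$.

For every real $x$,
$$\tfrac12x^2+\ell_{0/1}(1-x)\ge\tfrac12+\tfrac13|x-1|.$$
Hence the objective in (3), with $\mathbf b=\mathbf e$ and $C=1$, is at least
$$p+\tfrac13\|w-\mathbf e\|_1+\ell_{0/1}(1-\langle v,w\rangle).$$
At $w=\mathbf e$ the objective equals $p+1$. If $\langle v,w\rangle\ge1$, then $\|w-\mathbf e\|_1\ge u\sqrt p=4$, and the objective is at least $p+4/3$. If $\langle v,w\rangle<1$ and $w\ne\mathbf e$, it also exceeds $p+1$.

So $w=\mathbf e$ is the unique minimizer. Its last residual is $u$, and (2) forces $\gamma<u^2/2=16/(m-1)$. $\Box$
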